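# Almost-optimal rerouting for edge resource allocation under growing demands and fading links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online edge resource allocation, the usual benchmark is a single allocation that serves every request under every channel condition. An operator who learns the demand peaks and channel fades one at a time has to reroute traffic repeatedly to remain feasible. We ask how large this rerouting must be, compared with installing the benchmark once. On a network with $m$ links, general results on nested convex body chasing give a ratio of $\tilde O(\sqrt m)$, and for general constraints this is tight. We prove that flow conservation constraints allow the ratio $\exp(O(\sqrt{\log m\log\log m}))=m^{o(1)}$ on every topology. All demands and capacities seen so far are respected exactly, no strictly feasible point is needed, and the routed volume stays within a factor $1+\varepsilon$ of the minimum. We also show that every algorithm has ratio $\Omega((\log m/\log\log m)^2)$.

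**Index Terms.** Edge computing, resource allocation, network flows, nested convex body chasing, recourse.

## I. Introduction

### A. Motivation

Kriouile, Tsilimantos and Giannakas [1] study a network in which devices offload tasks through base stations (BSs) to edge servers and a cloud. Requests and channel gains are unpredictable, and the nodes are coupled by flow conservation. Their static benchmark must be feasible in all slots, so its feasible set shrinks as the horizon grows. This is visible in their experiments, where one traffic peak makes the benchmark jump.

A network that follows such a jump must be reconfigured, and the change need not be local. When a link fades, its traffic moves to another BS, where it may displace a second device, which displaces a third. Many cascades can pass through the same links. This leads to our question:

*"How much rerouting does it cost not to know the static benchmark in advance?"*

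We show that the overhead is smaller than any power of the network size and does not depend on the horizon.

### B. Related Work

Two lines of work are relevant. The first is *nested convex body chasing*, which has recently been applied to constrained online learning [2]. Our problem is its restriction to flow polytopes in the $\ell_1$ norm. For general bodies in $\ell_1^m$, the optimal competitive ratio is $\sqrt m$ up to logarithmic factors [3]. This is the best earlier guarantee that we know for our setting. A logarithmic ratio is possible for packing and covering constraints, even without nesting, if the packing constraints may be exceeded by a constant factor [4].

The second concerns *matchings and flows with few changes*. For bipartite matching with client arrivals, shortest augmenting paths make $O(\log^2 n)$ amortized changes [5]. Arrivals in flow networks with relaxed capacities are treated in [6]. Neither result allows links to fade. Under edge deletions, congestion balancing [7] and entropy regularization [8] maintain approximate matchings, which may leave part of the demand unserved. Dynamic interior point methods [9], [10] address the running time needed to track the optimal value. We instead bound the movement of a flow that is always exactly feasible.

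Several of our tools have earlier sources. Measuring progress by a regularized optimum follows [8]. Our potential is built from the charging argument for boundary-linked expander decompositions [11]. The dual step is a discrete form of Lipschitz truncation [12], and rebuilding at several time scales is standard in dynamic algorithms. The lower bound adapts the recursive construction of [13] to nested requests.

### C. Contributions and Structure

**(C.1)** We give a deterministic $m^{o(1)}$-competitive algorithm for chasing nested flow polytopes. The main ingredient is a concave potential on spare capacities, whose decrease pays for the whole length of the rerouting cascades.

**(C.2)** We prove a lower bound of $\Omega((\log m/\log\log m)^2)$, so a logarithmic ratio is impossible.

Section II describes the model. Section III presents the algorithm and its guarantee, Section IV gives the lower bound, and Section V concludes. The proofs are in the appendices.

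## II. Problem Setup

Inequalities, absolute values and powers of vectors are taken coordinatewise. We write $\|\cdot\|$ for the $\ell_1$ norm.

### A. Topology and Constraints

The network is a loopless directed multigraph with $n$ nodes and $m\ge3$ arcs. A *circulation* is a vector in $\mathbb R^m$, possibly with negative entries, whose inflow equals its outflow at each node.

In slot $t$, an adversary reveals bounds $0\le a^t\le b^t\le\infty$, where $a^t$ is nondecreasing and $b^t$ is nonincreasing in $t$. The operator then chooses a point of

$$\mathcal K^t=\{x:\ x\text{ is a circulation},\ a^t\le x\le b^t\}.$$

To obtain the network of [1], add a root node and use the following arcs.

- An arc from the root to each device has as its lower bound the largest request of that device so far.
- Local processing and offloading to the cloud are arcs into the root.
- A wireless link is bounded by its box constraint and by its Shannon rate at full power under the worst gain so far.
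- A wired link keeps its box constraint.

The model of [1] also lets a node reserve more outflow than inflow. This does not affect feasibility. We can supply the surplus by extra arcs from the root, decompose the result into simple cycles, and discard the cycles that use those arcs.

### B. Performance Objectives

Starting from $x^0=0$, we define

$$\mathrm{Move}(T)=\sum_{t=1}^T\|x^t-x^{t-1}\|,\qquad \mathrm{OPT}^t=\min_{x\in\mathcal K^t}\|x\|.$$

An operator who knows the future needs total movement exactly $\mathrm{OPT}^T$. The competitive ratio is therefore the worst case of $\mathrm{Move}(T)/\mathrm{OPT}^T$. We also want the routed volume $\|x^t\|$ to stay close to $\mathrm{OPT}^t$.

Making a smallest repair in each slot does not suffice. Consider a device with one unit of demand and many BSs. A smallest repair may move the entire unit to one surviving BS, whose link the adversary removes next. The ratio is then $\Omega(m)$.

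## III. Potential Formulation and Online Algorithm

### A. Preliminaries

We may assume that the network is connected, since identifying one node from each component preserves the circulations. By adding arcs fixed to zero, we may also assume that $m$ exceeds a large absolute constant.

Fix $\varepsilon\in[1/m,1]$. The algorithm plays $0$ while $\mathrm{OPT}^t=0$, and afterwards works in *epochs*. An epoch starting in slot $t_0$ has budget $r=(1+\varepsilon/4)\mathrm{OPT}^{t_0}$ and lasts while $\mathrm{OPT}^t\le r$. Within an epoch, we rescale flows so that $r=1$.

Let

$$L=\lceil\log_2m\rceil+1,\qquad \delta=m^{-6},\qquad p=1-1/L.$$

Note that $n\le m+1\le 2^L$. For $x\in\mathcal K^t$ with $\|x\|\le1$, define the *slack*

$$s_e^t(x)=\delta+\min\{x_e-a_e^t,\ b_e^t-x_e\}.$$

Since $\delta\le s_e\le\delta+x_e$, every slack vector satisfies

$$\|s\|\le2,\qquad s/2\le s^p\le64s,\qquad s^p\ge\delta.\tag{1}$$

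### B. Decomposition Across Distance Scales

Slack is most valuable on arcs that have only long detours. The following definition identifies these arcs.

**Definition 1 (Layout).** A layout $\mathcal P=(P_1,\dots,P_L)$ is a sequence of partitions of the nodes, not necessarily nested. Write $P_i(v)$ for the cluster of $P_i$ containing $v$. The layout defines arc lengths and node weights

$$\ell_e=1+\sum_{i:\ P_i\text{ separates the ends of }e}2^i,\qquad \rho_v=1+\sum_{i=1}^L\log_2|P_i(v)|.$$

For capacities $c\ge0$, we set

$$\mathrm{cost}_{\mathcal P}(c)=\sum_{e=(u,v)}c_e\ell_e(\rho_u+\rho_v),\qquad H(c)=\min_{\mathcal P}\mathrm{cost}_{\mathcal P}(c).$$

The function $H$ is nondecreasing and concave. The layout that separates nothing gives $H(c)\le2(1+L^2)\|c\|$.

**Definition 2 (Guide).** The guide $z^t$ maximizes

$$F^t(x)=H\big(s^t(x)^p\big)+\frac1m\sum_e\ln\frac{s_e^t(x)}{\delta}$$

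over $x\in\mathcal K^t$ with $\|x\|\le1$. The maximum value is denoted by $\Phi^t$.

Both the domain and the slacks shrink with $t$, so $\Phi^t$ is nonincreasing within an epoch. By (1), we have $0\le\Phi^t<\bar\Phi:=300L^2$.

### C. Online Algorithm

The algorithm follows the guide lazily, at several time scales. Its parameters are

$$R=8(8L+2)(1+L^2),\qquad \Lambda=20LR,\qquad \Gamma=384L\Lambda,$$

$$J=\Big\lceil\sqrt{L/\log_2L}\Big\rceil,\qquad k=\big\lceil(125m\bar\Phi)^{1/J}\big\rceil.$$

For $j=0,\dots,J$, let $\eta_j=\bar\Phi k^{-j}$ and $\alpha_j=(\varepsilon/8)\Gamma^{j-J}$.

In slot $t$, the *checkpoint* $t_j$ is the first slot of the epoch with $\lfloor\Phi^{t_j}/\eta_j\rfloor=\lfloor\Phi^t/\eta_j\rfloor$. Since $k$ is an integer, $t_0\le t_1\le\dots\le t_J\le t$. Moreover, $\Phi^{t_j}-\Phi^t<\eta_j$.

---

**Algorithm 1** Rerouting within one epoch

1. Set $y_0=z^{t_0}$.
2. In each slot $t$ of the epoch:
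   - Compute the guide and the checkpoints.
   - For each $j\ge1$ with $t_j=t$, in increasing order, let $y_j$ be a circulation nearest to $y_{j-1}$ subject to $|y_j-z^t|\le\alpha_j s^t(z^t)$.
   - Let $x^t$ be a point nearest to $x^{t-1}$ in $\mathcal K^t\cap\{x:\|x-y_J\|_\infty\le m\delta\}$.

---

Nearest points are taken in $\ell_1$. We call $y_J$ the *anchor*. It violates each bound by at most $\delta$, and the last step removes this error.

### D. Performance Guarantees

We need only the following assumption, which holds whenever the static benchmark of [1] exists.

**Assumption 1.** The set $\mathcal K^T$ is nonempty.

**Theorem 1.** *There is an absolute constant $C$ such that, under Assumption 1 and for every $\varepsilon\in[1/m,1]$, Algorithm 1 is well defined and guarantees*

$$x^t\in\mathcal K^t,\qquad \|x^t\|\le(1+\varepsilon)\,\mathrm{OPT}^t\qquad\text{for all }t\le T,$$

$$\mathrm{Move}(T)\le\varepsilon^{-2}\exp\!\big(C\sqrt{\log m\log\log m}\big)\,\mathrm{OPT}^T.$$

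*Proof.* See Appendix A. ∎

For constant $\varepsilon$, the theorem has the following implications.

- **Bounded capacities.** If all capacities are at most one, the total rerouting is $m^{1+o(1)}$. The general bound of [3] gives $\tilde O(m^{3/2})$.
- **Matchings.** In a bipartite graph on $n$ vertices undergoing edge deletions, a fractional perfect matching can be maintained with total change $n^{1+o(1)}$, for as long as one exists.
- **Fit.** Suppose the network of [1] plays $x^{t-\tau}$ at full power in slot $t$, where $\tau\ge1$ is the signalling latency and $x^t=0$ for $t\le0$. The coupling constraints then hold exactly. Each demand or rate constraint is violated by at most $|x_e^t-x_e^{t-\tau}|$ on its own arc $e$. The total clipped violation is thus at most $\tau\,m^{o(1)}\mathrm{OPT}^T$.

**Remark 1.** Positive integer link prices bounded by a polynomial in $m$, applied to both volume and movement, are handled by subdividing arcs.

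**Remark 2.** Although there are exponentially many layouts, the same guarantee can be obtained by solving polynomially many convex programs of polynomial size per slot (Appendix C).

## IV. Performance Limits

The next result holds in the general model of Section II, even for one unit of demand.

**Theorem 2.** *For all sufficiently large $m$, there is a network with $m$ arcs on which every online algorithm has competitive ratio $\Omega((\log m/\log\log m)^2)$. This includes randomized algorithms against an oblivious adversary.*

*Proof.* See Appendix B. ∎

## V. Conclusions

An operator can remain exactly feasible for all past peaks and fades while rerouting only $m^{o(1)}$ times as much as one who knows them in advance. Flow conservation constraints are therefore much easier to chase than general convex constraints.

We have not determined whether the optimal ratio is polylogarithmic. Our algorithm is centralized and uses a fixed linear cost. Extending it to one-hop communication and to the adversarial costs of [1] remains open.

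## References

[1] S. Kriouile, D. Tsilimantos, T. Giannakas, "Distributed no-regret edge resource allocation with limited communication," arXiv:2304.05355, 2023.

[2] D. Sarkar, A. Chakrabartty, "Nested convex-body chasing for online optimization with evolving feasible sets," arXiv:2608.29074, 2026.

[3] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke, "Chasing nested convex bodies nearly optimally," SODA, 2020.

[4] S. Bhattacharya, N. Buchbinder, R. Levin, T. Saranurak, "Chasing positive bodies," FOCS, 2023.

[5] A. Bernstein, J. Holm, E. Rotenberg, "Online bipartite matching with amortized $O(\log^2n)$ replacements," J. ACM, 2019.

[6] A. Gupta, A. Kumar, C. Stein, "Maintaining assignments online: Matching, scheduling, and flows," SODA, 2014.

[7] A. Bernstein, M. Probst Gutenberg, T. Saranurak, "Deterministic decremental reachability, SCC, and shortest paths via directed expanders and congestion balancing," FOCS, 2020.

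[8] A. Jambulapati, Y. Jin, A. Sidford, K. Tian, "Regularized box-simplex games and dynamic decremental bipartite matching," ICALP, 2022.

[9] J. van den Brand, Y. P. Liu, A. Sidford, "Dynamic maxflow via dynamic interior point methods," arXiv:2212.06315, 2022.

[10] J. van den Brand et al., "Almost-linear time algorithms for decremental graphs: Min-cost flow from duality," FOCS, 2024.

[11] G. Goranci, H. Räcke, T. Saranurak, Z. Tan, "The expander hierarchy and its applications to dynamic graph algorithms," SODA, 2021.

[12] E. Acerbi, N. Fusco, "Semicontinuity problems in the calculus of variations," Arch. Rational Mech. Anal., 1984.

[13] S. Bubeck, C. Coester, Y. Rabani, "The randomized $k$-server conjecture is false!," STOC, 2023.

## Appendix A: Proof of Theorem 1

We use three lemmas. The first says that the lengths of a nearly optimal layout bound the cost of removing an overflow.

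**Lemma 1.** *Let $c\ge\delta$ and $\|c\|\le128$. Let $\mathcal P$ be a layout with lengths $\ell$ and $\mathrm{cost}_{\mathcal P}(c)\le H(c)+\gamma$. If a circulation $f$ satisfies $|f|\le c+g$ with $g\ge0$, then some circulation $f'$ satisfies*

$$|f'|\le\Lambda c,\qquad \|f-f'\|\le\Lambda\big(\gamma+\langle\ell,g\rangle\big).$$

*Proof.* Let $h(\theta)$ be the maximum of $\langle\theta,\cdot\rangle$ over circulations bounded in absolute value by $c$. By the minimax theorem, the smallest possible $\|f-f'\|$ equals

$$\max_{\|\theta\|_\infty\le1}\ \langle\theta,f\rangle-\Lambda h(\theta).\tag{2}$$

Fix a maximizer $\theta$ and write $h=h(\theta)$. For a node potential $\pi$, let $\nabla_e\pi$ be its difference along arc $e$. Linear programming duality gives

$$h=\min_\pi\sum_ec_e|\theta_e-\nabla_e\pi|.$$

We choose a minimizer for which the arcs with $\theta_e=\nabla_e\pi$ connect all nodes. To see that one exists, note that otherwise the objective is locally linear, hence constant, in a shift of one component. We can then shift until another arc joins. With this choice, any two values of $\pi$ differ by less than $n\le2^L$.

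Put $\mu(v)=\sum_{e\ni v}c_e\ell_e$, so that $\mathrm{cost}_{\mathcal P}(c)=\sum_v\mu(v)\rho_v$. Every nonempty set of nodes has $\mu$-mass between $\delta$ and $256\cdot2^{L+1}\le m^2$.

*Step 1: a cheap cut in each cluster.* Fix a level $i$ and put $w=2^{i+3}(1+L^2)$. For $Q\in P_i$, let $\pi_Q$ be a median of $\pi$ on $Q$ with respect to cardinality. Define

$$S_\xi=\{v\in Q:\pi_v>\pi_Q+\xi\},\qquad h_Q=\sum_{e\subseteq Q}c_e|\theta_e-\nabla_e\pi|.$$

Nonzero masses differ by a factor of at most $m^8\le2^{8L}$. Hence some integer $0\le j\le8L+1$ satisfies $\mu(S_{jw})\le2\mu(S_{(j+1)w})$, possibly with both sides zero.

Let $c(S,Q\setminus S)$ denote the capacity of the arcs between the two sets, in either direction. Since $|\nabla_e\pi|\le1+|\theta_e-\nabla_e\pi|$, we have

$$\int_{jw}^{(j+1)w}c(S_\xi,Q\setminus S_\xi)\,d\xi\le\sum_{e\subseteq Q,\ e\text{ meets }S_{jw}}c_e|\nabla_e\pi|\le\mu(S_{jw})+h_Q.$$

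Thus, for some $\xi$ in this interval, the set $S^Q=S_\xi$ satisfies

$$w\,c(S^Q,Q\setminus S^Q)\le2\mu(S^Q)+h_Q.\tag{3}$$

We also have $|S^Q|\le|Q|/2$, and $\pi_v\le\pi_Q+R2^i$ for all $v\in Q\setminus S^Q$.

*Step 2: these cuts remove little mass.* Let $S=\bigcup_QS^Q$. Obtain $\mathcal P'$ by splitting each $S^Q$ from its cluster in $P_i$. Then

$$\begin{aligned}\mathrm{cost}_{\mathcal P'}(c)-\mathrm{cost}_{\mathcal P}(c)&\overset{(a)}\le-\mu(S)+2^{i+1}(1+L^2)\sum_Qc(S^Q,Q\setminus S^Q)\\&\overset{(b)}\le-\frac{\mu(S)}2+\frac h4,\end{aligned}$$

where:

- (a) holds because no node weight increases, the weights on $S$ drop by at least one, each newly separated arc gains length $2^i$, and all weights are at most $1+L^2$;
- (b) follows from (3) and $\sum_Qh_Q\le h$.

The left side is at least $-\gamma$, so $\mu(S)\le2\gamma+h/2$.

We repeat this for $\pi$ and $-\pi$ at every level, always starting from $\mathcal P$ and using the same medians. Let $B$ be the union of the $2L$ resulting sets. Then

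$$\mu(B)\le L(4\gamma+h),\qquad |\pi_v-\pi_{P_i(v)}|\le R2^i\quad\text{for all }v\notin B\text{ and all }i.\tag{4}$$

*Step 3: Lipschitz truncation.* Let $u,v\notin B$ be distinct, and let $d\ge1$ be their undirected distance under the lengths $\ell$.

If $d\ge2^L$, then $|\pi_u-\pi_v|\le d$. Otherwise, choose $i\le L$ with $2^{i-1}\le d<2^i$. A shortest path contains no arc separated by $P_i$, so $u$ and $v$ share a cluster. By (4), $|\pi_u-\pi_v|\le2R2^i\le4Rd$.

Therefore

$$\pi'_v=\min_{u\notin B}\{\pi_u+4R\operatorname{dist}_\ell(u,v)\}$$

is $4R$-Lipschitz and agrees with $\pi$ outside $B$. If $B$ contains all nodes, we take $\pi'=0$. In both cases, $|\theta-\nabla\pi'|\le5R\ell$.

Since $f$ is a circulation, it is orthogonal to $\nabla\pi'$. Treating the arcs that meet $B$ separately, we get

$$\langle\theta,f\rangle\le\sum_e(c_e+g_e)|\theta_e-\nabla_e\pi'|\le h+5R\mu(B)+5R\langle\ell,g\rangle.$$

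By (4), this is at most $\Lambda(h+\gamma+\langle\ell,g\rangle)$. Substituting in (2) proves the lemma. ∎

The second lemma shows that the decrease of $\Phi$ pays for following the guide between any two slots.

**Lemma 2.** *Let $t\le t'$ lie in one epoch. Write $z=z^t$, $z'=z^{t'}$, $s=s^t(z)$, $s'=s^{t'}(z')$ and $\Delta=\Phi^t-\Phi^{t'}$. Let $y$ be a circulation with $|y-z|\le\alpha s$, where $0<\alpha\le1/2$.*

*(i) Some circulation $y'$ satisfies $|y'-z'|\le\Gamma\alpha s'$ and $\|y'-y\|\le\Gamma\Delta/\alpha$.*

*(ii) If $\Delta\le1/(125m)$, then $a^{t'}-\delta\le y\le b^{t'}+\delta$.*

*Proof.* The midpoint $\bar z=(z+z')/2$ is admissible in slot $t$. Define

$$\bar s=s^t(\bar z),\qquad s''=s^t(z')\ge s',\qquad q=|z-z'|+s''-s',\qquad M=s'+q.$$

On the segment from $z$ to $z'$, the slack $s_e^t$ is at most $M_e$, and $M_e\le3$. In particular $s\le M$, which gives

$$|y-z'|\le\alpha s'+2q.\tag{5}$$

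Let $\phi$ be either $\xi\mapsto\xi^p$ or $\ln$. In both cases, $\phi'$ and $|\phi''|$ are decreasing, and $\phi'(\xi)\ge\xi|\phi''(\xi)|$. For each arc,

$$\begin{aligned}2\phi(\bar s_e)-\phi(s_e)-\phi(s'_e)&=\big[2\phi(\bar s_e)-\phi(s_e)-\phi(s''_e)\big]+\big[\phi(s''_e)-\phi(s'_e)\big]\\&\overset{(a)}\ge|\phi''(M_e)|\Big(\tfrac14(z_e-z'_e)^2+(s''_e-s'_e)^2\Big)\\&\overset{(b)}\ge\tfrac15|\phi''(M_e)|\,q_e^2,\end{aligned}$$

where:

- (a) uses that $\phi\circ s_e^t$ is $|\phi''(M_e)|$-strongly concave on the segment, since its only possible kink is concave. It also uses $\phi'(M_e)\ge M_e|\phi''(M_e)|$ and $M_e\ge s''_e-s'_e$;
- (b) is the Cauchy–Schwarz inequality.

The last expression is at least $q_e^2/(20LM_e)$ for the power, and equals $q_e^2/(5M_e^2)$ for the logarithm.

Now let $\mathcal P$ be an optimal layout for $\bar s^p$. Put $c=(s')^p$ and $\gamma=\mathrm{cost}_{\mathcal P}(c)-H(c)\ge0$. We use $F^t(\bar z)\le\Phi^t$, then $H(s^p)\le\mathrm{cost}_{\mathcal P}(s^p)$ and $\rho\ge1$, to obtain

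$$\begin{aligned}\Delta&\ge2F^t(\bar z)-F^t(z)-F^{t'}(z')\\&\ge\gamma+\sum_e\frac{\ell_eq_e^2}{10LM_e}+\frac1{5m}\sum_e\frac{q_e^2}{M_e^2}.\end{aligned}\tag{6}$$

For (i), let $g_e=q_e^2/(\alpha^2M_e)$. If $q_e\le\alpha s'_e$, the right side of (5) is at most $3\alpha s'_e\le6\alpha c_e$. Otherwise $M_e\le2q_e/\alpha$, so $2q_e\le4\alpha g_e$. In both cases,

$$|y-z'|\le6\alpha(c+g).$$

Inequality (6) gives $\gamma+\langle\ell,g\rangle\le10L\Delta/\alpha^2$. By (1), Lemma 1 applies to $f=(y-z')/(6\alpha)$. The circulation $y'=z'+6\alpha f'$ then satisfies

$$|y'-z'|\le384\Lambda\alpha s',\qquad \|y'-y\|\le60L\Lambda\Delta/\alpha,\tag{7}$$

which proves (i).

For (ii), inequality (6) gives $q_e\le M_e/5$, that is, $q\le s'/4$. By (5), $|y-z'|\le s'$, and the claim follows from the definition of slack. ∎

The third lemma is a standard consequence of flow decomposition.

**Lemma 3.** *Suppose the box $[a,b]$ contains a circulation. For every circulation $y$, it contains a circulation $x$ with*

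$$\|x-y\|_\infty\le\sum_e\operatorname{dist}(y_e,[a_e,b_e]).$$

*Proof.* Take a circulation $x$ in the box that minimizes $\|x-y\|$. Decompose $x-y$ into weighted simple cycles that agree with its signs.

Each cycle contains an arc on which $y_e$ lies outside the interval and $x_e$ is the nearest endpoint. Otherwise, we could subtract a small multiple of the cycle from $x$. The cycles through such an arc have total weight $\operatorname{dist}(y_e,[a_e,b_e])$. The total weight of all cycles is therefore at most the stated sum. ∎

### A. Feasibility and Volume

By construction, $|y_j-z^{t_j}|\le\alpha_js^{t_j}(z^{t_j})$ for every $j$. Since $\Phi^{t_J}-\Phi^t<\eta_J\le1/(125m)$, Lemma 2(ii) shows that the anchor violates each current bound by at most $\delta$.

By Lemma 3, the set in the last step of Algorithm 1 is nonempty, so $x^t\in\mathcal K^t$. Moreover,

$$\|x^t\|\le1+2\alpha_J+m^2\delta\le1+\varepsilon/2.$$

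In the original units, this is at most $(1+\varepsilon/2)(1+\varepsilon/4)\mathrm{OPT}^t\le(1+\varepsilon)\mathrm{OPT}^t$.

### B. Movement of the Anchor

Lemma 2(i), applied to the slots $t_{j-1}\le t_j$, gives

$$\|y_j-y_{j-1}\|\le\Gamma\eta_{j-1}/\alpha_0.\tag{8}$$

Suppose $j\ge1$ is the smallest index whose checkpoint changes in a slot. Then $y_{j-1}$ is unchanged. By (8) and $k\ge2$, the old and new anchors both lie within $2\Gamma\eta_{j-1}/\alpha_0$ of it.

Checkpoint $j$ changes fewer than $k^j$ times. During one epoch, the anchor therefore moves by at most

$$\sum_{j=1}^Jk^j\,\frac{4\Gamma\eta_{j-1}}{\alpha_0}=\frac{32Jk\bar\Phi\,\Gamma^{J+1}}{\varepsilon}.\tag{9}$$

### C. Total Movement

An epoch has at most $k^J\le2^J\cdot125m\bar\Phi\le m^2$ periods in which $t_J$ is constant.

In one such period, the algorithm chases circulations in nested boxes with sides of length at most $2m\delta$. By Lemma 3, each move is at most $m$ times the decrease in the sum of the side lengths. The movement within the period is thus at most $2m^3\delta$.

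Passing to the next period costs the movement of the anchor plus at most $2m^2\delta$. These extra terms sum to at most $4m^5\delta\le1$. The first move of the epoch costs at most $3$, by the volume bound.

In the original units, an epoch with budget $r$ therefore costs at most $r$ times the sum of (9) and $4$. Successive budgets grow by a factor of at least $1+\varepsilon/4$, so they sum to at most $7\,\mathrm{OPT}^T/\varepsilon$.

Finally, $\Gamma=O(L^5)$ and $\log k=O(L/J)$. Hence

$$\log\big(Jk\bar\Phi\,\Gamma^{J+1}\big)=O(L/J+J\log L)=O\big(\sqrt{L\log L}\big),$$

which completes the proof of Theorem 1. ∎

## Appendix B: Proof of Theorem 2

The mean of a randomized algorithm is feasible, and its movement is at most the expected movement. It therefore suffices to treat deterministic algorithms.

We build acyclic two-terminal networks $G_j$ in which every source–sink path has $d_j$ arcs. Each comes with a deletion strategy that leaves at least one path and has the following property. For every $\nu\ge0$, if the initial flow and all later flows have value at least $\nu$, then the movement is at least $C_jd_j\nu$. The value may vary over time, and the strategy does not depend on $\nu$.

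The network $G_0$ has two parallel arcs, and the strategy deletes the more heavily loaded one. This gives $C_0=d_0=1$.

Given $G_j$, let $N=\lceil C_j\rceil+1$. The network $G_{j+1}$ has two parallel branches, each made of $N$ copies of $G_j$ in series. Thus $d_{j+1}=Nd_j$. A *stage* runs the strategy for $G_j$ on one unused copy.

### A. Cost of a Stage

Suppose the chosen branch carries value $\lambda$ at the start of a stage, and its minimum value during the stage is $\lambda-\beta$. The active copy moves by at least $C_jd_j(\lambda-\beta)$.

Each of the other $N-1\ge C_j$ copies moves by at least $d_j\beta$, since its volume is $d_j$ times its value. The stage therefore costs at least $C_jd_j\lambda$.

### B. Order of the Stages

When one branch has no unused copies left, the adversary deletes it and runs the remaining stages on the other. Define $U(i,0)=U(0,i)=i$ and, for $i,i'\ge1$,

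$$U(i,i')=\tfrac12\big(1+U(i-1,i')+U(i,i'-1)\big).$$

Suppose the branches have $i,i'\ge1$ unused copies and carry shares $\sigma$ and $1-\sigma$ of the flow. If the flow is zero, take any $\sigma\in[0,1]$. One of $\sigma+U(i-1,i')$ and $1-\sigma+U(i,i'-1)$ is at least $U(i,i')$, and the adversary chooses the corresponding branch. The chosen shares then sum to at least $U(N,N)$.

To evaluate $U(N,N)$, choose branches by fair coin flips. Let $X$ be the number of copies left when one branch is exhausted. The recursion gives $U(N,N)=N+\mathbb EX/2$.

Here $X$ is the absolute value of a simple random walk $W$ at a bounded stopping time that is at least $N$. Optional stopping and Hölder's inequality give

$$\mathbb EX\ge\mathbb E|W_N|\ge\frac{(\mathbb EW_N^2)^{3/2}}{(\mathbb EW_N^4)^{1/2}}\ge\sqrt{N/3}.$$

We may therefore take $C_{j+1}=C_j\big(1+1/(4\sqrt N)\big)$. The increment is $\Theta(\sqrt{C_j})$, so $C_j=\Theta(j^2)$ and $G_j$ has $\exp(O(j\log j))$ arcs.

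Add a return arc fixed to one unit of flow. Then $\mathrm{OPT}^T=d_j+1$, while $\mathrm{Move}(T)\ge C_jd_j$. Taking $j=\Theta(\log m/\log\log m)$ and padding with arcs fixed to zero proves the theorem. ∎

## Appendix C: Proof of Remark 2

We count exact solutions of convex programs and do not analyze numerical precision.

Replace $H$ by the minimum over a growing list of layouts. At the start of an epoch, the list contains only the layout that separates nothing. The values $\Phi^t$ remain nonincreasing. Inequality (6) also remains valid, with $\mathcal P$ chosen from the list of slot $t$ and $\gamma$ measured against the list of slot $t'$.

The proof of Lemma 1 compares $\mathcal P$ with only $2L$ other layouts. These are found by solving linear programs for $\theta$ and $\pi$ and scanning level sets. Whenever $y_j$ is recomputed, we construct these layouts and distinguish two cases.

- None costs less than the current list minimum minus $\eta_J$. Then Lemma 1 holds with $\gamma+\eta_J$ in place of $\gamma$. The distance in (7) is at most $120L\Lambda\eta_{j-1}/\alpha_{j-1}$, so (8) still holds.
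- Some layout costs less. We add it to the list and redo the slot.

It remains to count the additions. The objective is $m^6$-Lipschitz and $1/(4m)$-strongly concave in the Euclidean norm. An addition lowers its value at the current guide by at least $\eta_J\ge m^{-2}$. If the guide then moves a Euclidean distance $d$, the maximum drops by at least

$$\max\{d^2/(8m),\ \eta_J-m^6d\}\ge m^{-O(1)}.$$

Since the maximum lies in $[0,\bar\Phi)$, an epoch has only polynomially many additions. This bounds both the number and the size of the programs solved per slot. ∎
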